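\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic,algorithm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hrad}{h_{\mathrm{rad}}}
\newcommand{\htr}{h_{\mathrm{tr}}}
\newcommand{\phiev}{\phi_{\mathrm{ev}}}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Near-Optimal Bregman Kernels for Structure Learning on\\ Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct near-optimal Bregman kernels for the acyclicity penalty $\Tr(I+\alpha W)^n$. Romain and d'Aspremont showed that this penalty is smooth relative to a function of the Frobenius norm, on a set that excludes a neighborhood of the origin. We remove the restriction and improve their constant by a factor of order $n$, which is tight. We then replace the Frobenius norm by the numerical radius. On graphs of bounded weighted degree, with $\alpha=1/n$, this reduces the worst-case curvature of the kernel from $e^{\Theta(\sqrt n)}$ to a constant. Measured by Bregman divergence from the empty graph, one explicit kernel is optimal among all convex kernels, up to a constant on such graphs and up to $O(n^3)$ in general. Finally, a node-wise form of the smoothness inequality gives a method whose iteration bound does not grow with the penalty parameters.
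\end{abstract}

\section{INTRODUCTION}

Recovering a directed acyclic graph (DAG) from observations is a basic task in causal inference. In a linear structural causal model, $n$ random variables satisfy
\[
X_j=\sum_{i=1}^n W^*_{ij}X_i+\epsilon_j,\qquad j=1,\ldots,n,
\]
with independent noise terms, and the unknown is the acyclic support of $W^*$. Continuous methods estimate it by adding to a regression loss a penalty that counts closed walks. For nonnegative weights, a standard choice is
\begin{equation}\label{eq:f}
f(W)=\mu\big(\Tr(I+\alpha W)^n-n\big),\qquad \mu,\alpha>0 .
\end{equation}

This polynomial has degree $n$, so its gradient is not Lipschitz. Bregman gradient methods only need a convex kernel whose curvature exceeds that of $f$, and the smaller the kernel, the longer their steps. The main theorem of \citet[Theorems 3.3 and 3.4]{RdA} supplies such a kernel. It states that $f$ is $1$-smooth relative to
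\begin{equation}\label{eq:h0}
h_0(W)=\mu(n-1)(1+\alpha\|W\|)^n
\quad\text{on}\quad
C_\alpha=\Big\{W\ge0:\ \sum_{ij}W_{ij}\ge \frac{n}{(n-2)\alpha}\Big\},
\end{equation}
and extends this to signed weights.

The result has two costs. The true graph must be assumed to lie in $C_\alpha$. Also, $h_0$ grows rapidly with the Frobenius norm $\|W\|$, which is of order $\sqrt n$ even for a path. We ask how small a kernel valid on the whole feasible set can be.

\subsection{Related Work}

\paragraph{Acyclicity penalties} Trace characterizations of acyclicity began with NOTEARS \citep{Zheng}. The polynomial form is due to \citet{Yu}, and wider families were studied by \citet{Wei} and \citet{Zhang}. \citet{Nazaret} analyze the numerical instability of these functions. Later work mostly responds by changing the penalty, to a log-determinant \citep{Bello,Rey} or a normalized trace \citep{Wu}. We keep the penalty and change the kernel. We know of no earlier improvement of \eqref{eq:h0}.

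\paragraph{Relative smoothness} We use the framework of \citet{BBT}, \citet{LFN} and \citet{Bolte}. The last two papers use polynomials in the Euclidean norm as kernels. \citet{DdAB} design kernels adapted to matrix structure for low-rank problems. The lower bounds of \citet{DTdAB} concern worst-case pairs of function and kernel, whereas we fix the function and optimize the kernel. Models that depend on the current iterate are treated by \citet{MO}, who also review their history. Our node-wise inequality is of this type.

\paragraph{Convexifying polynomials} Adding a power of the norm to a homogeneous polynomial is the device behind shifted tensor power methods \citep{KM,KP}. \citet{AH} study how to choose good difference-of-convex decompositions of general polynomials.

\paragraph{Contributions} Let $\kappa(t)=\mu n(n-1)\alpha^2(1+\alpha t)^{n-2}$, and let $\nu(W)$ be the numerical radius of $W$. We prove that $f$ is $1$-smooth relative to the last three kernels in this table.
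\begin{center}
\begin{tabular}{llll}
\hline
Kernel & Valid on & Curvature at $W$ at most & Reference\\
\hline
$h_0$ & $C_\alpha$ & $(n-1)\,\kappa(\|W\|)$ & \citet{RdA}\\
$\hrad$ & $\reals^{n\times n}$ & $e\,\kappa(\|W\|)$ & Theorem~\ref{th:rad}\\
$\htr$ & $\reals^{n\times n}$ & $2\,\kappa(2\nu(W))$ & Theorem~\ref{th:tr}\\
$h_\star$ & $\reals_+^{n\times n}$ & $O(n^3\log n)\,\kappa(\nu(W))$ & Theorem~\ref{th:opt}\\
\hline
\end{tabular}
\end{center}
The kernel $\hrad$ is optimal up to a factor $e$ among functions of $\|W\|$. Our main result, Theorem~\ref{th:opt}, shows that $h_\star$ is near-optimal among all convex kernels. We also prove a node-wise inequality (Theorem~\ref{th:node}). Both the spectral and the node-wise bounds can reduce iteration counts from superpolynomial to polynomial (Corollary~\ref{cor:sep}).

Section~\ref{s:problem} sets up the problem, Section~\ref{s:bregman} states the smoothness theorems, and Section~\ref{s:complexity} derives iteration bounds. The proofs are in the supplementary material.

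\paragraph{Notations} Throughout, $n\ge4$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, and $\|W\|_1=\sum_{ij}|W_{ij}|$. The symbols $\ge$, $|\cdot|$ and $\min$ act entrywise. For a scalar $c$, $\nabla^2h(W)\preceq c$ means $\nabla^2h(W)[H,H]\le c\|H\|^2$ for all $H$. Finally,
\[
S(W)=\tfrac12(W+W^T),\qquad \nu(W)=\max\{|x^*Wx|:\ x\in\mathbb C^n,\ \|x\|=1\}.
\]

\section{STRUCTURE LEARNING PROBLEM}\label{s:problem}

Let $X\in\reals^{m\times n}$ be a nonzero data matrix, $\Sigma=X^TX/m$ and $\lambda>0$. As in \citet{RdA}, the problem is
\begin{equation}\label{eq:problem}
\min_{W\ge0}\ \Psi(W)=f(W)+g(W),\qquad g(W)=\frac1m\|X(I-W)\|^2+\lambda\|W\|_1 .
\end{equation}
On the orthant the $\ell_1$ term is linear, and we differentiate it as such. Note that $\Psi(0)=\Tr\Sigma$.

\paragraph{DAG Penalty} With $c_k=\mu\binom nk\alpha^k$ we have
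\[
f(W)=\sum_{k=1}^nc_k\Tr W^k,\qquad \nabla f(W)=\mu n\alpha\big((I+\alpha W)^{n-1}\big)^T .
\]
Both are nonnegative on the orthant, where $f$ vanishes exactly on DAGs. We set
\[
\phi(t)=\sum_{k=2}^nc_kt^k,\qquad \phiev(t)=\tfrac12\big(\phi(t)+\phi(-t)\big),
\]
so that $\kappa=\phi''$. The following facts are elementary.

\begin{lemma}\label{lem:nu}
If $W\ge0$ and $S=S(W)$, then $\nu(W)=\|S\|_\op\le\|W\|$ and $\|W\|^2\le2\|S\|^2\le2n\,\nu(W)^2$.
\end{lemma}
\begin{proof}
For a unit vector $x$, $|x^*Wx|\le|x|^TW|x|=|x|^TS|x|\le\|S\|_\op$. Real eigenvectors of $S$ give the reverse inequality. Next, $2\|S\|^2=\|W\|^2+\la W,W^T\ra$ lies between $\|W\|^2$ and $2\|W\|^2$, and $\|S\|_\op^2\le\|S\|^2\le n\|S\|_\op^2$.
\end{proof}

In particular, $2\nu(W)$ is at most the largest weighted degree $\max_i\sum_j(W_{ij}+W_{ji})$, whatever the number of nodes.

\paragraph{Handling Negative Coefficients} For signed weights, \citet{RdA} write $W=W^+-W^-$ with $W^\pm\ge0$ and use the penalty $f(W^++W^-)$. We treat the positive case first and return to this one in Section~\ref{s:kernels}.

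\section{BREGMAN GRADIENT METHODS}\label{s:bregman}

\subsection{Kernels, Bregman Divergences \& Relative Smoothness}

For a differentiable function $h$, let $D_h(V,W)=h(V)-h(W)-\la\nabla h(W),V-W\ra$. A \emph{kernel} on a convex set $C$ is a convex function that is differentiable on $C$. It is \emph{radial} if $h(W)=\varphi(\|W\|)$ with $\varphi$ nondecreasing and $C^2$ on $(0,\infty)$.

\begin{definition}[Relative smoothness]
The function $f$ is $\beta$-smooth relative to a kernel $h$ on $C$ if $D_f\le\beta D_h$ on $C\times C$, or equivalently if $\beta h-f$ is convex on $C$. We call $h$ \emph{admissible} if this holds with $\beta=1$. We say that $h$ \emph{dominates} a function $u$ on $C$ if $h-u$ and $h+u$ are both convex on $C$.
\end{definition}

The constant $\beta$ can be absorbed into $h$, so it is enough to compare admissible kernels. If $h_k$ dominates $\Tr W^k$ for each $k\ge2$, then $\sum_{k\ge2}c_kh_k$ dominates $f$. It is then convex and admissible.

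\paragraph{Bregman Gradient Method} On a closed convex set $C\subseteq\reals_+^{n\times n}$, the method iterates
\begin{equation}\label{eq:bpg}
W_{t+1}\in\argmin_{W\in C}\Big\{g(W)+\la\nabla f(W_t),W\ra+\frac1{\gamma_t}D_h(W,W_t)\Big\}.
\end{equation}
We require $\gamma_tD_f(W_{t+1},W_t)\le D_h(W_{t+1},W_t)$. This holds for all $\gamma_t\in(0,1]$ when $h$ is admissible. It is also the test used in the backtracking variant of \citet{DdAB}.

\subsection{Kernels For Structure Learning}\label{s:kernels}

\paragraph{Radial Kernels} We begin with the class that contains $h_0$.

\begin{theorem}\label{th:rad}
The kernel $\hrad(W)=e\,\phi(\|W\|)$ dominates $f$ on $\reals^{n\times n}$. Conversely, every radial kernel that is admissible on $\reals_+^{n\times n}$ satisfies $\varphi''\ge\kappa$. The smallest $\beta$ for which $f$ is $\beta$-smooth relative to $h_0$ on $C_\alpha$ satisfies
\[
\frac1{n-1}\le\beta\le\frac e{n-1}.
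\]
\end{theorem}

Since $e<n-1$, this strictly strengthens the theorem of \citet{RdA}. It also shows that any further gain beyond a constant needs a kernel that is not radial.

\paragraph{A Dimension-Free Kernel} For $s=0,\ldots,n$, let $\theta_s=\pi s/(n+1)$ and form the Hermitian matrices $M_s(W)=e^{\mathrm i\theta_s}W+e^{-\mathrm i\theta_s}W^T$. Define
\begin{equation}\label{eq:T}
T_k(W)=\frac1{n+1}\sum_{s=0}^n\|M_s(W)\|_{(k)}^k,\qquad \htr=\sum_{k=2}^nc_kT_k .
\end{equation}

\begin{theorem}\label{th:tr}
The kernel $\htr$ dominates $f$ on $\reals^{n\times n}$, and for every $W$,
\[
2\kappa(0)\preceq\nabla^2\htr(W)\preceq2\kappa(2\nu(W)).
\]
\end{theorem}

For example, take $\alpha=1/n$ and let $W$ be a directed path through all nodes with weights $2$. It belongs to $C_\alpha$ when $n\ge6$. At this point $\nabla^2\htr\preceq2e^4\mu$, whereas $\nabla^2h_0\succeq\kappa(\|W\|)=\mu e^{2\sqrt n-O(1)}$.

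\paragraph{A Near-Optimal Kernel} When $n\alpha\nu(W)$ is large, the factor $2$ inside $\kappa(2\nu(W))$ is expensive. We remove it by changing the terms of high degree. Let $b$ be the smallest even integer with $b\ge\ln n$, and define
\begin{equation}\label{eq:U}
N_k(W)=\Big(\|S(W)\|_{(kb)}^2+\frac{\|W\|^2}{nk}\Big)^{1/2},\qquad U_k=4nk(k-1)N_k^k,
\end{equation}
\[
h_\star=\sum_{2\le k\le\log_2n}c_kT_k+\sum_{\log_2n<k\le n}c_kU_k .
\]
We measure a kernel by its divergence from the empty graph, averaged over a graph and its reversal:
\[
\bar D_h(W)=\tfrac12\big(D_h(W,0)+D_h(W^T,0)\big).
\]
Our three kernels are invariant under transposition, and they vanish with their gradients at $0$. For them, $\bar D_h(W)=D_h(W,0)=h(W)$.

\begin{theorem}[Main theorem]\label{th:opt}
The kernel $h_\star$ dominates $f$ on $\reals_+^{n\times n}$, and for all nonzero $W\ge0$,
\[
2\kappa(0)\preceq\nabla^2h_\star(W)\preceq30n^3(\ln n+3)\,\kappa(\nu(W)).
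\]
Moreover, let $h$ be any kernel that is admissible on $\reals_+^{n\times n}$, let $W\ge0$, and write $\nu=\nu(W)$. Then:
\begin{enumerate}
\item[(a)] $\bar D_h(W)\ge\phiev(\nu)$;
\item[(b)] $\bar D_{h_\star}(W)\le480\,e^{2n\alpha\nu}\,\bar D_h(W)$, and the same holds for $\htr$ with $4$ in place of $480$;
\item[(c)] $\bar D_{h_\star}(W)\le90\,n^3\,\bar D_h(W)$, provided that $n$ is even or $\alpha\nu\le n$.
\end{enumerate}
\end{theorem}

The comparisons hold at each matrix separately, in particular at each DAG. The factor in (b) is a constant when $\alpha=O(1/n)$ and weighted degrees are bounded. Part (c) needs no sparsity. For odd $n$, its proviso excludes only matrices with $\nu>n/\alpha$.

\paragraph{General Case} Domination is preserved by composition with a linear map. Hence, for each of our kernels $h$, the function $h(W^++W^-)$ dominates $f(W^++W^-)$ on all of $(\reals_+^{n\times n})^2$. This improves Theorem 3.4 of \citet{RdA} in the same way as above. Adding any positive multiple of $\|W^+-W^-\|^2$ makes the kernel strongly convex.

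\paragraph{Bregman Prox} For each of the three kernels, \eqref{eq:bpg} is a strongly convex problem. With $\hrad$ it has the same form as with $h_0$. The spectral kernels cost more to evaluate, since their definitions involve $O(n)$ eigendecompositions.

\subsection{Node-Wise Smoothness}

Part (a) of Theorem~\ref{th:opt} comes from the cycles in the average of a graph and its reversal. A method that changes the parents of one node at a time need not pay for these cycles. Let $\omega(z)=(1+z/n)^n-1-z$.

\begin{theorem}\label{th:node}
Let $W\ge0$, and let $H\in\reals^{n\times n}$ have at most one nonzero column. Then
\[
|D_f(W+H,W)|\le\mu\,\omega\Big(\frac{\la\nabla f(W),|H|\ra}{\mu}\Big).
\]
Equality holds for $W=0$ and $H=te_je_j^T$ with $t\ge0$.
\end{theorem}

The right side is convex in $H$ and is $O(\|H\|^2)$ near $0$, so it can replace $D_h(W+H,W)$ in \eqref{eq:bpg}. It depends on $\alpha$ and $W$ only through the gradient.

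\section{ITERATION COMPLEXITY}\label{s:complexity}

We count proximal steps. With $L=2\|\Sigma\|_\op$, stationarity is measured by
\[
r(W)=\min\big(LW,\nabla\Psi(W)\big),
\]
which vanishes exactly at the KKT points of \eqref{eq:problem}.

\subsection{Fixed Kernels}

\begin{proposition}\label{prop:upper}
Run \eqref{eq:bpg} on the orthant with $\htr$ and $\gamma_t=1$. If $\nu(W_t)\le R$ for $t\le K$, then
\[
\min_{1\le t\le K}\|r(W_t)\|^2\le\frac{8\kappa(2R)\Psi(W_0)}K .
\]
\end{proposition}

The lower bounds concern $\Gamma=\sum_{t<K}\gamma_t$. This equals $K$ for unit steps, and is at most $K\gamma_{\max}$ for backtracking with maximal step $\gamma_{\max}$.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Run \eqref{eq:bpg} with a radial kernel satisfying $\varphi''\ge\kappa$, for instance $h_0$ on $C_\alpha$. If $\|W_0\|\le R$ and $\|W_K\|\ge R+1$, then $\Gamma\ge\kappa(R)/(2\Psi(W_0))$.
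\item[(b)] Run \eqref{eq:bpg} on the orthant from $W_0=0$, with an admissible kernel such that $\bar D_h(W)\le D_h(0,W)$ for all $W\ge0$. Then $\Gamma\ge\phiev(\nu(W_K))/\Tr\Sigma$. If $\Psi(W_K)\le(1-\eta)\Psi(0)$ with $\eta>0$, then $\Gamma\ge\phiev(\eta/2)/\Tr\Sigma$.
\end{enumerate}
\end{proposition}

By Euler's identity, the condition in (b) holds for every transposition-invariant sum of nonnegative homogeneous functions of degree at least two. This includes our three kernels.

\subsection{Node-Wise Method}

Let $w_j$ be column $j$ of $W$. Then $g(W)=\sum_jg_j(w_j)$, where $g_j(w)=(w-e_j)^T\Sigma(w-e_j)+\lambda\|w\|_1$. To \emph{reset} $W$ means to replace by $0$ every column with $g_j(w_j)>g_j(0)=\Sigma_{jj}$. This increases neither $g$ nor $f$.

\begin{algorithm}[H]
\begin{algorithmic}
\REQUIRE A starting point $W_0\ge0$ and a tolerance $\varepsilon$.
\STATE Set $W\gets W_0$ and reset $W$.
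\WHILE{$\|r(W)\|>\varepsilon$}
\STATE Let $j$ index a column of $r(W)$ of largest norm, and let $p$ be column $j$ of $\nabla f(W)$.
\STATE Replace $w_j$ by a minimizer over $v\ge0$ of $g_j(v)+\la p,v-w_j\ra+\mu\,\omega(\la p,|v-w_j|\ra/\mu)$.
\STATE Reset $W$.
\ENDWHILE
\end{algorithmic}
\caption{Node-Wise Method}\label{algo:node}
\end{algorithm}

Each subproblem is convex and coercive, and has $n$ variables.

\begin{theorem}\label{th:rate}
Let $\bar L=L+6L^2/\mu$ and $0<\varepsilon\le L\sqrt n$. Algorithm~\ref{algo:node} never increases $\Psi$, and it stops after at most $2n\bar L\Psi(W_0)/\varepsilon^2$ steps. If $W_0=0$ and $\mu\ge L$, it takes at most $14nL\Tr\Sigma/\varepsilon^2$ steps, and the edges of the output with weight at least $1/\alpha$ form a DAG.
\end{theorem}

The last bound involves neither $\mu$ nor $\alpha$. It therefore holds however small the threshold $1/\alpha$ is chosen.

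\subsection{A Separating Example}

Consider $n/2$ independent copies of the model $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$, with unit noise variances.

\begin{corollary}\label{cor:sep}
Let $n$ be even and $\Sigma=I_{n/2}\otimes\Sigma_0$, where $\Sigma_0=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Fix $\mu>0$ and $\lambda\le1$. Start all methods at $0$, and run \eqref{eq:bpg} on the orthant with unit steps.
\begin{enumerate}
\item[(a)] Let $\alpha=1/n$. With $\htr$, the method reaches $\|r\|\le\varepsilon\sqrt n$ within $\lceil12e^8\mu/\varepsilon^2\rceil$ steps. With any admissible radial kernel, it needs $e^{\Omega(\sqrt n)}$ steps to reach $\|r\|\le\sqrt n/3$.
\item[(b)] Let $\alpha$ be fixed and $\eta=1/(6\bar L)$. Algorithm~\ref{algo:node} with $\varepsilon<1$ reaches $\Psi\le(1-\eta)\Psi(0)$ within $n/2$ steps. With any kernel as in Proposition~\ref{prop:lower}(b), method \eqref{eq:bpg} needs $e^{\Omega(n)}$ steps to do so.
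\end{enumerate}
\end{corollary}

\section{CONCLUSION AND FUTURE WORK}

The size of the best Bregman kernel for the polynomial acyclicity penalty is governed by the numerical radius. Explicit kernels attain this size on the whole feasible set, up to the factors in Theorem~\ref{th:opt}. Node-wise updates avoid the cost that remains. Our guarantees concern descent and stationarity, not global optimality or graph recovery, and we have not measured running times. We do not know whether the factor $n^3$ can be lowered, or whether a bound as in Theorem~\ref{th:tr} holds with $2\nu$ replaced by $c\nu$ for some $c<2$.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proofs of relative smoothness}

We use two classical results.

\paragraph{The Daleckii--Krein formula} Let $\psi\in C^2(\reals)$, and let $M,Z$ be Hermitian. Write $Z_{ij}$ for the entries of $Z$ in an orthonormal eigenbasis of $M$, with eigenvalues $x_i$. Then
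\begin{equation}\label{eq:DK}
\frac{d^2}{dt^2}\Tr\psi(M+tZ)\Big|_{t=0}=\sum_{i,j}\frac{\psi'(x_i)-\psi'(x_j)}{x_i-x_j}\,|Z_{ij}|^2,
\end{equation}
where the quotient is $\psi''(x_i)$ if $x_i=x_j$ \citep[Theorem V.3.3, applied to $\psi$ and $\psi'$]{Bhatia}. In particular, $\Tr\psi(M)$ is convex when $\psi$ is.

\paragraph{Berger's power inequality} Every square matrix satisfies $\nu(W^j)\le\nu(W)^j$ \citep{Pearcy}. Together with $\|B\|_\op\le2\nu(B)$, this gives
\begin{equation}\label{eq:berger}
\|W^j\|_\op\le2\nu(W)^j,\qquad j\ge0 .
\end{equation}

\subsection{Radial kernels -- Proof of Theorem~\ref{th:rad}}

\begin{lemma}\label{lem:F}
For $k\ge2$, the function $e\|W\|^k$ dominates $\Tr W^k$ on $\reals^{n\times n}$.
\end{lemma}
\begin{proof}
Both functions are $C^2$ and homogeneous of degree $k$, so it suffices to compare their Hessians when $\|W\|=1$. Write $H=xW+yV$, with $V$ real, $\|V\|=1$ and $\la V,W\ra=0$. The second derivative of $\|W+tH\|^k$ at $t=0$ is $k(k-1)x^2+ky^2$.

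Let $q(z)=\Tr(W+zV)^k=\sum_jq_jz^j$, which has real coefficients. Every complex matrix $Z$ satisfies $|\Tr Z^k|\le\|Z\|\,\|Z^{k-1}\|\le\|Z\|^k$. Hence $|q(z)|^2\le(1+|z|^2)^k$ for all $z\in\mathbb C$. Parseval's identity on the circle $|z|^2=2/k$ gives
\[
q_0^2+\frac2kq_1^2+\frac4{k^2}q_2^2\le\Big(1+\frac2k\Big)^k\le e^2 .
\]
Since $\Tr(W+tH)^k=\sum_jq_j(1+tx)^{k-j}(ty)^j$, its second derivative at $0$ is
\[
k(k-1)x^2q_0+2(k-1)xy\,q_1+2y^2q_2 .
\]
By Cauchy--Schwarz, the absolute value of this expression is at most
\[
e\big(k^2(k-1)^2x^4+2k(k-1)^2x^2y^2+k^2y^4\big)^{1/2}\le e\big(k(k-1)x^2+ky^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rad}]
Summing Lemma~\ref{lem:F} with weights $c_k$ shows that $\hrad$ dominates $f$. The function
\[
\frac e{n-1}h_0(W)-\hrad(W)=e\mu(1+n\alpha\|W\|)
\]
is convex, so $\beta\le e/(n-1)$.

On the ray $W=te_1e_1^T$ we have $\|W\|=t$ and $f(W)=c_1t+\phi(t)$. Convexity of $h-f$ on this ray gives $\varphi''\ge\kappa$. For large $t$ the ray lies in $C_\alpha$, and $h_0$ has second derivative $(n-1)\kappa(t)$ along it. Thus $\beta\ge1/(n-1)$.
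\end{proof}

The Hessian of $\varphi(\|W\|)$ at $\|W\|=t>0$ has eigenvalues $\varphi''(t)$ and $\varphi'(t)/t$. This gives the curvature bounds quoted for $h_0$ and $\hrad$ in the main text.

\subsection{Dimension-free kernel -- Proof of Theorem~\ref{th:tr}}

\begin{lemma}\label{lem:T}
For $2\le k\le n$, the function $T_k$ dominates $\Tr W^k$ on $\reals^{n\times n}$. Moreover $T_2(W)=2\|W\|^2$ and, with $\nu=\nu(W)$,
\[
T_k(W)\le2(2\nu)^{k-2}\|W\|^2,\qquad \nabla^2T_k(W)\preceq2k(k-1)(2\nu)^{k-2}.
\]
\end{lemma}
\begin{proof}
For $1\le j\le n$ we have $\sum_{s=0}^ne^{-2\mathrm ij\theta_s}=0$. Expand $e^{-\mathrm ik\theta_s}\Tr M_s(W)^k$ into words in $W$ and $W^T$. A word with $j$ letters $W^T$ carries the factor $e^{-2\mathrm ij\theta_s}$, so only the word $W^k$ survives averaging over $s$. Taking real parts,
\[
\Tr W^k=\frac1{n+1}\sum_{s=0}^n\cos(k\theta_s)\Tr M_s(W)^k .
\]
It follows that
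\[
T_k(W)\pm\Tr W^k=\frac1{n+1}\sum_{s=0}^n\Tr\psi_s^\pm(M_s(W)),\qquad \psi_s^\pm(x)=|x|^k\pm\cos(k\theta_s)x^k .
\]
Each $\psi_s^\pm$ is $C^2$ and convex, and $M_s$ is real-linear. By \eqref{eq:DK}, both functions $T_k\pm\Tr W^k$ are convex.

For real $H$ we have $\|M_s(H)\|^2=2\|H\|^2+2\cos(2\theta_s)\Tr H^2$, whose average over $s$ is $2\|H\|^2$. Also $x^*M_s(W)x=2\,\mathrm{Re}(e^{\mathrm i\theta_s}x^*Wx)$, so the spectrum of $M_s(W)$ lies in $[-2\nu,2\nu]$. These two facts give the formula for $T_2$ and the bound on $T_k$. With \eqref{eq:DK} for $\psi(x)=|x|^k$, they also give the Hessian bound.
\end{proof}

Theorem~\ref{th:tr} follows by summing with weights $c_k$. For its lower bound, every $T_k$ is convex, and the Hessian of $c_2T_2$ is $4c_2=2\kappa(0)$ times the identity. \qed

\subsection{Near-optimal kernel -- Proof of Theorem~\ref{th:opt}}

\begin{lemma}\label{lem:U}
For $2\le k\le n$, the function $U_k$ dominates $\Tr W^k$ on $\reals_+^{n\times n}$. For nonzero $W\ge0$ and $\nu=\nu(W)$,
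\[
U_k(W)\le30nk(k-1)\nu^k,\qquad \nabla^2U_k(W)\preceq30n(b+1)k^3(k-1)\nu^{k-2}.
\]
\end{lemma}
\begin{proof}
Write $N=N_k$, $S=S(W)$ and $p=kb$. The integer $p$ is even and $n^{2/p}\le e^{2/k}$. By Lemma~\ref{lem:nu},
\begin{equation}\label{eq:N}
\nu^2\le N(W)^2\le\big(e^{2/k}+2/k\big)\nu^2\le e^{4/k}\nu^2 .
\end{equation}
Since $4e^2<30$, the bound on $U_k$ follows.

The function $N^k$ is $C^1$ everywhere. It is smooth wherever $S\ne0$, which includes every nonzero point of the orthant. At such a point,
\begin{equation}\label{eq:hessN}
\nabla^2N^k=kN^{k-2}\Big(\nabla^2\big(\tfrac12N^2\big)+(k-2)\nabla N\otimes\nabla N\Big).
\end{equation}
As $\|S\|_{(p)}^2$ is convex in $W$, we have $\nabla^2(\frac12N^2)\succeq1/(nk)$. Thus $\nabla^2U_k\succeq4k(k-1)\nu^{k-2}$. On the other hand, \eqref{eq:berger} gives
\[
\Big|\frac{d^2}{dt^2}\Tr(W+tH)^k\Big|_{t=0}\Big|
=k\Big|\sum_{j=0}^{k-2}\Tr(W^jHW^{k-2-j}H)\Big|\le4k(k-1)\nu^{k-2}\|H\|^2 .
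\]
A nontrivial segment in the orthant can contain $0$ only as an endpoint. So $U_k\pm\Tr W^k$ is convex on every such segment.

It remains to bound the Hessian from above. Write $\frac12\|S\|_{(p)}^2=\frac12(\Tr S^p)^{2/p}$. By concavity of $\tau\mapsto\tau^{2/p}$ and \eqref{eq:DK}, its Hessian is at most
\[
(p-1)\,\|S\|_{(p)}^{2-p}\,\|S\|_\op^{p-2}\le p-1 .
\]
Also $N$ is a norm with $N(H)^2\le(1+\frac1{nk})\|H\|^2$, so $\|\nabla N\|^2\le1+\frac1{nk}$. The bracket in \eqref{eq:hessN} is therefore at most
\[
p-1+\frac1{nk}+(k-2)\Big(1+\frac1{nk}\Big)\le k(b+1).
\]
Finally, $N^{k-2}\le e^2\nu^{k-2}$ by \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Write $h_\star=\sum_{k\ge2}c_kh_k$, where $h_k=T_k$ if $2^k\le n$ and $h_k=U_k$ otherwise. Domination follows from Lemmas~\ref{lem:T} and~\ref{lem:U}. In both cases these lemmas give
\[
\nabla^2h_k\preceq30n^3(\ln n+3)\,k(k-1)\nu^{k-2},
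\]
since $b<\ln n+2$. Summing gives the upper bound on $\nabla^2h_\star$. The lower bound holds because $h_2=T_2$.

Now let $h$ be admissible and $S=S(W)$. The function $D_h(\cdot,0)$ is convex and is at least $D_f(\cdot,0)$ on the orthant. Hence
\begin{equation}\label{eq:mid}
\bar D_h(W)\ge D_h(S,0)\ge D_f(S,0)=\sum_{k=2}^nc_k\Tr S^k .
\end{equation}
Every term on the right is nonnegative, because $S\ge0$.

(a) For even $k$, we have $\Tr S^k\ge\|S\|_\op^k=\nu^k$. Keep only these terms in \eqref{eq:mid}.

(b) The term $k=2$ in \eqref{eq:mid} and Lemma~\ref{lem:nu} give $\bar D_h(W)\ge\kappa(0)\|W\|^2/4$. If $2^k>n$, then Lemma~\ref{lem:U} and $\nu\le\|W\|$ give
\[
h_k(W)\le120\,k(k-1)(2\nu)^{k-2}\|W\|^2 .
\]
By Lemma~\ref{lem:T}, every $T_k$ satisfies this bound with $1$ in place of $120$. Therefore
\[
h_\star(W)\le120\kappa(2\nu)\|W\|^2,\qquad \htr(W)\le\kappa(2\nu)\|W\|^2 .
\]
Conclude with $\kappa(2\nu)\le\kappa(0)e^{2n\alpha\nu}$.

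(c) If $2^k\le n$, Lemmas~\ref{lem:nu} and~\ref{lem:T} give $T_k(W)\le2^kn\nu^k\le n^2\nu^k$. Together with Lemma~\ref{lem:U}, this yields $h_\star(W)\le30n^3\phi(\nu)$. By (a), it remains to show $\phi(\nu)\le3\phiev(\nu)$.

Put $a_k=c_k\nu^k$. For $3\le k\le n-1$,
\[
a_k^2=\frac{k+1}k\cdot\frac{n-k+1}{n-k}\,a_{k-1}a_{k+1}\le4a_{k-1}a_{k+1},
\]
so $a_k\le a_{k-1}+a_{k+1}$. If $n$ is odd, the hypothesis gives $a_n=(\alpha\nu/n)a_{n-1}\le a_{n-1}$. Summing over odd $k\ge3$ uses each even term at most twice. The odd terms therefore total at most $2\phiev(\nu)$.
\end{proof}

\subsection{Node-wise smoothness -- Proof of Theorem~\ref{th:node}}

Let $A=I+\alpha W$, $H=ve_j^T$ and $x=e_j^TA^{n-1}|v|$. Then $\la\nabla f(W),|H|\ra=\mu n\alpha x$. Since $A\ge I$ entrywise, we have $0\le A^s\le A^{n-1}$ for $0\le s\le n-1$. Thus $|e_j^TA^sv|\le x$ for these $s$.

Expand $\Tr(A+\alpha H)^n$ into words in $A$ and $H$. The divergence $D_f(W+H,W)/\mu$ is the sum of the terms with $k\ge2$ letters $H$. For each $k$ there are $\binom nk$ of them. By cyclicity of the trace, each has the form
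\[
\alpha^k\Tr(A^{s_1}H\cdots A^{s_k}H)=\alpha^k\prod_{i=1}^ke_j^TA^{s_i}v,\qquad s_1+\cdots+s_k=n-k .
\]
Hence $|D_f(W+H,W)|\le\mu\sum_{k\ge2}\binom nk(\alpha x)^k=\mu\,\omega(n\alpha x)$. For $W=0$ and $H=te_je_j^T$, both sides equal $\phi(t)$. \qed

\section{Proofs of the iteration bounds}

Optimality in \eqref{eq:bpg} and convexity of $g$ give the three-point inequality \citep{CT}. For all $V\in C$,
\begin{multline}\label{eq:three}
\gamma_t\big(g(W_{t+1})-g(V)+\la\nabla f(W_t),W_{t+1}-V\ra\big)\\
\le D_h(V,W_t)-D_h(V,W_{t+1})-D_h(W_{t+1},W_t).
\end{multline}
Taking $V=W_t$ yields
\begin{equation}\label{eq:descent}
\Psi(W_t)-\Psi(W_{t+1})\ge\frac{D_h(W_t,W_{t+1})}{\gamma_t}+\Big(\frac{D_h(W_{t+1},W_t)}{\gamma_t}-D_f(W_{t+1},W_t)\Big).
\end{equation}
The term in parentheses is nonnegative by the step size condition.

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $h=\htr$ and $u=h-f$. By domination, $0\le D_u\le2D_h$. Since $\nu$ is convex, Theorem~\ref{th:tr} gives $0\preceq\nabla^2u\preceq4\kappa(2R)$ on the segment $[W_t,W_{t+1}]$.

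Put $Y=\nabla u(W_{t+1})-\nabla u(W_t)$. Then $Y=Q(W_{t+1}-W_t)$, where $Q$ is the average of $\nabla^2u$ on the segment. By \eqref{eq:descent},
\[
\Psi(W_t)-\Psi(W_{t+1})\ge\frac{D_u(W_t,W_{t+1})+D_u(W_{t+1},W_t)}2=\frac{\la Y,W_{t+1}-W_t\ra}2\ge\frac{\|Y\|^2}{8\kappa(2R)} .
\]
The optimality condition of \eqref{eq:bpg} reads $\min(LW_{t+1},\nabla\Psi(W_{t+1})+Y)=0$. Hence $\|r(W_{t+1})\|\le\|Y\|$. Sum over $t<K$ and use $\Psi\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Since $\varphi'\ge0$, Cauchy--Schwarz gives $D_h(V,W)\ge D_\varphi(\|V\|,\|W\|)$. Let $\delta_t$ be the length of the part of $[R,R+1]$ lying between $\|W_t\|$ and $\|W_{t+1}\|$, so that $\sum_{t<K}\delta_t\ge1$.

The quantity $D_\varphi(x,y)$ is the integral of $|s-x|\varphi''(s)$ over the interval between $x$ and $y$. Thus $D_h(W_t,W_{t+1})\ge\kappa(R)\delta_t^2/2$. By Cauchy--Schwarz and \eqref{eq:descent},
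\[
1\le\Big(\sum_{t<K}\delta_t\Big)^2\le\Gamma\sum_{t<K}\frac{\delta_t^2}{\gamma_t}\le\frac{2\Gamma\,\Psi(W_0)}{\kappa(R)} .
\]

(b) Take $V=0$ in \eqref{eq:three}. Since $g\ge0$ and $\la\nabla f(W_t),W_{t+1}\ra\ge0$, we get
\[
D_h(0,W_{t+1})\le D_h(0,W_t)+\gamma_t\Tr\Sigma .
\]
Summing and applying Theorem~\ref{th:opt}(a),
\[
\phiev(\nu(W_K))\le\bar D_h(W_K)\le D_h(0,W_K)\le\Gamma\Tr\Sigma .
\]
For the last claim, every $W\ge0$ satisfies $\Psi(0)-\Psi(W)\le2\Tr(\Sigma S(W))\le2\nu(W)\Tr\Sigma$. So $\nu(W_K)\ge\eta/2$. \qed

\subsection{Proof of Theorem~\ref{th:rate}}

\begin{lemma}\label{lem:step}
Suppose that the selected column of $r(W)$ has norm at least $\delta$, where $0<\delta\le L$. Then the step of Algorithm~\ref{algo:node} decreases $\Psi$ by at least $\delta^2/(2\bar L)$.
\end{lemma}
\begin{proof}
Write $w=w_j$ and $y=2\Sigma(w-e_j)$. Column $j$ of $\nabla\Psi(W)$ is $a=p+y+\lambda\mathbf 1$, and column $j$ of $r(W)$ is $\rho=\min(Lw,a)$. Since $W$ has been reset,
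\[
\|y\|^2\le4\|\Sigma\|_\op\,g_j(w)\le4\|\Sigma\|_\op\Sigma_{jj}\le L^2 .
\]
In each coordinate, either $\rho_i=a_i<0$ or $0\le\rho_i\le a_i$. Hence
\[
\Delta:=\la a,\rho\ra=\la|a|,|\rho|\ra\ge\|\rho\|^2\ge\delta^2 .
\]
Set $\tau=\delta^2/(\bar L\Delta)$ and $v=w-\tau\rho$. As $\tau\le1/L$ and $\rho\le Lw$, we have $v\ge0$. Also $\la a,v-w\ra=-\delta^2/\bar L$ and $\|v-w\|\le\delta/\bar L$.

From $0\le p\le|a|+|y|$ we obtain
\[
z:=\frac{\la p,|v-w|\ra}\mu\le\frac{\delta^2+L\delta}{\mu\bar L}\le\frac{2L\delta}{\mu\bar L}\le1 .
\]
On $[0,1]$ we have $\omega(z)\le e^z-1-z\le\frac34z^2$. The gradient of $g_j$ is $L$-Lipschitz on the orthant. So the objective of the subproblem at $v$, minus its value at $w$, is at most
\[
-\frac{\delta^2}{\bar L}+\frac{L\delta^2}{2\bar L^2}+\frac{3L^2\delta^2}{\mu\bar L^2}=-\frac{\delta^2}{2\bar L}.
\]
The minimizer does at least as well. By Theorem~\ref{th:node}, $\Psi$ decreases by at least as much as this objective. The reset does not increase $\Psi$.
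\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
While $\|r(W)\|>\varepsilon$, Lemma~\ref{lem:step} applies with $\delta=\varepsilon/\sqrt n$. Since $\Psi\ge0$, the first bound follows. If $\mu\ge L$, then $\bar L\le7L$, which gives the second.

Suppose that the output $W$ has a simple cycle of length $k$ with all weights at least $1/\alpha$. Then $f(W)\ge c_k\Tr W^k\ge\mu k\binom nk\ge\mu n$. This contradicts $f(W)\le\Psi(0)=\Tr\Sigma\le nL/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sep}}

Here $\Psi(0)=3n/2$, and $L=3+\sqrt5$ does not depend on $n$.

(a) We first show by induction that $W_t=I_{n/2}\otimes B_t$ for some $2\times2$ matrices $B_t\ge0$. Consider conjugation by $P\otimes I_2$, where $P$ is a signed permutation matrix. It preserves $f$, $g$, $\htr$ and all radial kernels. It also fixes $W_t$, so it preserves the objective of \eqref{eq:bpg}, viewed as a function on $\reals^{n\times n}$. This objective is strongly convex, by Theorem~\ref{th:tr} or by $\varphi''\ge\kappa$.

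Averaging over $P$ sends a matrix to $I_{n/2}\otimes B$, where $B$ is the mean of its diagonal blocks. This map preserves the orthant and does not increase the objective. The unique minimizer $W_{t+1}$ therefore has the claimed form.

The smallest eigenvalue of $\Sigma_0$ exceeds $1/3$, and $g(W_t)\le3n/2$ by descent. Hence $\|I_2-B_t\|\le3$ and $\nu(W_t)\le4$. As $\kappa(8)\le\mu e^8$, Proposition~\ref{prop:upper} gives the upper bound.

For the lower bound, the $(1,2)$ entry of each diagonal block of $\nabla\Psi(I_{n/2}\otimes B)$ is at most
\[
-2+\lambda+3\|B\|+\mu(e^{\|B\|}-1).
\]
There is $c>0$, depending only on $\mu$, such that this is at most $-1/2$ when $\|B\|\le c$. In that case $\|r\|\ge\frac12\sqrt{n/2}>\sqrt n/3$. So the method must reach $\|W_K\|>c\sqrt{n/2}$. For large $n$, Theorem~\ref{th:rad} and Proposition~\ref{prop:lower}(a) give
\[
K\ge\frac{\kappa(c\sqrt{n/2}-1)}{3n}=e^{\Omega(\sqrt n)} .
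\]

(b) Before each of the first $n/2$ steps, some block $\{i,j\}$ has had neither of its columns updated. Both columns are zero. Hence $(I+\alpha W)^{n-1}e_i=e_i$, so $[\nabla f(W)]_{ij}=0$ and $[\nabla\Psi(W)]_{ij}=-2+\lambda\le-1$.

The algorithm therefore does not stop, and Lemma~\ref{lem:step} applies with $\delta=1$. These steps decrease $\Psi$ by at least $n/(4\bar L)=\eta\Psi(0)$ in total. For a fixed kernel, Proposition~\ref{prop:lower}(b) gives
\[
K\ge\frac{2\phiev(\eta/2)}{3n}\ge\frac{\mu\big((1+\alpha\eta/2)^n-2\big)}{3n}=e^{\Omega(n)} .
\]
This completes the proof. \qed

\end{document}
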